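# Optimal Pure Privacy Loss of Repeated Multiple-Dummy Reports When Any *k* Reports Must Remain Exact

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensing participant who sends $h$ independent $\epsilon$-locally private reports incurs a pure privacy loss of $h\epsilon$. An aggregator, however, often cross-tabulates only a few rounds at a time. We ask how small the loss can be when any $k$ of the reports must have exactly the joint distribution of independent reports. For the multiple-dummy (subset selection) mechanism, which includes randomized response, we give an explicit formula for the minimum. It holds for all parameters up to an additive error $O(\epsilon\sqrt{h\ln(2h)})$. When the true category is reported with probability 1/2, the formula is**

$$\frac{\epsilon}{2}\sqrt{k(2h-k)}+\int_0^{\epsilon/2}\sqrt{h^2-(h-k)^2\operatorname{sech}^2v}\;dv .$$

**An online protocol attains the minimum when $h$ is known in advance. We also prove that multiple-dummy mechanisms are the worst case. Consequently, any $\epsilon$-locally private mechanism with discrete outputs can be repeated with pure loss at most $h\epsilon^2/8+\epsilon\sqrt{k(2h-k)}$ plus the same error term, and neither coefficient can be reduced.**

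***Index Terms*—mobile crowdsensing, local differential privacy, composition, $k$-wise independence.**

## I. INTRODUCTION

In mobile crowdsensing, participants report values such as their location to an aggregator that they do not trust. In the S2M and S2Mb schemes of Sei and Ohsuga [1], a report is a set of $s$ category IDs, and a private coin with head probability $p$ decides whether the true ID is in the set. The aggregator supplies $s$ and $p$. Before $s$ is rounded, the optimized parameters of [1] make the coin fair at every privacy level $\epsilon$.

Section VII-B of [1] notes that sensing $h$ times costs $h\epsilon$, and the conclusion of [1] names trajectories as a future target. The cost $h\epsilon$ assumes that all $h$ coins are independent, which is more than the aggregator's contingency tables need. An origin–destination table involves two rounds, and a table of routes of length $k$ involves $k$ rounds. If the coins are only $k$-wise independent, the distribution of each such table is unchanged.

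This raises the question of how much privacy each order of independence costs. Correlated noise is known to improve pure composition for binary randomized response when the joint distribution is preserved approximately [7], or when only the bias of each single report is controlled [8]. To our knowledge, exact preservation of $k$ reports at a time has not been studied.

We make three contributions.

1. We reduce the problem exactly to the choice of a distribution for the coins.
2. We determine the minimum loss for all S2M parameters and all $k$, up to an error term. For fixed $p$, the relative error tends to zero as $k\to\infty$, uniformly in $h$ and $\epsilon$. The formula becomes affine in $k$ at $k=2h\min\{p,1-p\}$.
3. We deduce a composition theorem with sharp coefficients for any repeated mechanism with discrete outputs. It has the form of advanced composition, with $k$ in the place of $\ln(1/\delta)$, but its privacy is pure and its $k$-fold marginals are exact.

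Section II defines the problem, and Section III reviews earlier work. Section IV gives the protocol, and Section V states its optimal loss. Section VI evaluates the formula, Section VII discusses limitations, and Section VIII concludes. The appendices prove the main theorem.

## II. MODELS

### A. Application Model

A participant's node senses categories $x_1,\dots,x_h\in\{1,\dots,F\}$, which may differ arbitrarily between rounds. The aggregator prescribes a mechanism $Q(y|x)$ for one round. All output sets in this paper are countable.

The *S2M mechanism* has parameters $1\le s<F$ and $s/F<p<1$. With probability $p$, it outputs a uniformly random $s$-set that contains $x$. Otherwise, it outputs a uniformly random $s$-set that does not contain $x$. With $\alpha=s/F$, its privacy level is given by

$$e^\epsilon=\frac{p(1-\alpha)}{\alpha(1-p)}. \tag{1}$$

The case $s=1$ is randomized response. The unrounded choice $s=F/(1+e^\epsilon)$ of [1] gives $p=1/2$.

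### B. Attack Model

The aggregator knows the protocol, can link all $h$ reports, and may control all other participants. It cannot see the node's private randomness.

### C. Privacy Metric

A *protocol* is any channel $W(\boldsymbol y|\boldsymbol x)$ from sequences of $h$ inputs to sequences of $h$ reports.

**DEFINITION II.1** (pure privacy loss)**.** *The loss of $W$ is the least $L$ such that $W(\boldsymbol y|\boldsymbol x)\le e^{L}W(\boldsymbol y|\boldsymbol x')$ for all $\boldsymbol x,\boldsymbol x',\boldsymbol y$.*

The sequences $\boldsymbol x$ and $\boldsymbol x'$ may differ in every round.

### D. Utility Metric

**DEFINITION II.2** ($k$-exactness)**.** *$W$ is $k$-exact for $Q$ if, for every $\boldsymbol x$ and every set $I$ of at most $k$ rounds, $(y_i)_{i\in I}$ has the distribution $\prod_{i\in I}Q(\cdot|x_i)$.*

Suppose that participants run such a protocol independently of one another. Then every estimator that uses at most $k$ fixed rounds, including S2Mb, keeps its distribution. It therefore keeps its expected squared error and JS divergence. If $k\ge2$, averages of single-round estimates over all $h$ rounds also keep their means and covariances.

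### E. Problem

**PROBLEM II.3.** *Given $Q$ and $1\le k\le h$, find the infimum $L_{h,k}(Q)$ of the loss over all $k$-exact protocols.*

## III. RELATED WORK

The S2M mechanism was also found by Ye and Barg [2] and Wang et al. [3], and it is now usually called subset selection.

For independent runs, the pure bound $h\epsilon$ is tight. Advanced composition [4] gives about $\epsilon\sqrt{2h\ln(1/\delta)}+O(h\epsilon^2)$ by allowing $\delta>0$. Kairouz et al. [5] obtained the optimal such bound by reducing each mechanism to a coin, and our decomposition (4) adapts that idea. The term $h\epsilon^2/8$ also appears in the approximate composition of bounded-range mechanisms [6].

The closest studies are [7] and [8]. Bun et al. [7] showed that, for small $\epsilon$, $h$ binary randomized responses are within statistical distance $\beta$ of a mechanism with pure loss $O(\epsilon\sqrt{h\ln(1/\beta)})$. Ohrimenko et al. [8] made the construction online by drawing the noise in advance, and we use their device. Their guarantee concerns the bias of single reports, as does that of the earlier hypercube sampler of Duchi et al. [9]. None of these results gives exact joint distributions for $k\ge2$ or a lower bound in terms of $k$. Asoodeh [10] studies dependence in private multi-sampling, where the samples come from one distribution and accuracy is measured in total variation.

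Our tools come from coding theory and approximation theory. Tietäväinen [11] used Krawtchouk polynomials to show that $k$-wise uniform bits must sometimes have an unbalanced sum. Converses of the right order appear in [12] (for small $k$) and [13]. Our lower bound follows this method in its spectral form [14]. O'Donnell and Zhao [15] used duality to correct nearly $k$-wise uniform distributions in total variation. Pure privacy requires a correction with small pointwise relative error. We obtain one from a weighted Bernstein–Walsh inequality, a classical technique for polynomials with a prescribed zero [16], [17].

## IV. PROPOSED METHOD

Table I lists the notation. Given $\epsilon>0$ and $p\in(0,1)$, we define $\alpha$ by (1), whether or not it is rational.

**TABLE I. SYMBOLS**

| Symbol | Meaning |
|---|---|
| $h,\ k$ | Number of rounds and order of exactness |
| $m,\ R$ | $h-k$ and $\sqrt{h^2-m^2}=\sqrt{k(2h-k)}$ |
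| $w,\ d,\ \sigma$ | $\epsilon/2$, $\ 2p-1$, and $\sqrt{1-d^2}$ |
| $\xi,\ S$ | Coins in $\{-1,1\}^h$ ($+1$ is a head) and their sum |
| $\mu,\ \nu$ | Laws of independent coins with head probabilities $p$ and $\alpha$ |

### A. Analysis of Repeated Reports

If the head probability were $\alpha$, an S2M report would be a uniform $s$-set and would reveal nothing. We therefore compare the law of the coins with $\nu$. Call a law $\gamma$ on $\{-1,1\}^h$ *admissible* if it agrees with $\mu$ on every $k$ coordinates, and define

$$L(h,k,\epsilon,p)=\min_{\gamma\text{ admissible}}\ \ln\frac{\max_\xi\gamma(\xi)/\nu(\xi)}{\min_\xi\gamma(\xi)/\nu(\xi)}. \tag{2}$$

Averaging $\gamma$ over permutations of the rounds does not increase this ratio. An optimal $\gamma$ is thus found by a linear program: minimize $\Lambda$ subject to $1\le\rho_j\le\Lambda$ and

$$\sum_{j=0}^h\rho_j\binom hj\alpha^j(1-\alpha)^{h-j}\left[\binom ji-\binom hi p^i\right]=0\qquad(i=1,\dots,k).$$

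Then $\gamma(\xi)$ is proportional to $\rho_j\nu(\xi)$, where $j$ is the number of heads in $\xi$.

### B. The Anonymization Algorithm

We say that $Q$ has *type* $(\epsilon,p)$ if some distribution $Q_0$ satisfies

$$\frac{1-p}{1-\alpha}\,Q_0(y)\le Q(y|x)\le\frac p\alpha\,Q_0(y)\quad\text{for all }x,y. \tag{3}$$

In this case,

$$Q^{+}=\frac{(1-\alpha)Q-(1-p)Q_0}{p-\alpha},\qquad Q^{-}=\frac{pQ_0-\alpha Q}{p-\alpha} \tag{4}$$

are channels, and

$$pQ^++(1-p)Q^-=Q,\qquad \alpha Q^++(1-\alpha)Q^-=Q_0. \tag{5}$$

S2M has type $(\epsilon,p)$ with $Q_0$ uniform, and $Q^\pm$ are its head and tail branches.

**Algorithm 1** Node protocol

1. Before the first round, draw $\xi$ from an optimal $\gamma$ in (2) and keep it secret.
2. In round $i$, sense $x_i$ and send a fresh sample from $Q^{\xi_i}(\cdot|x_i)$.

**Example 1.** *Let $F=4$, $s=1$, and $p=1/2$, so that $e^\epsilon=3$. For $h=3$, give probability $3/16$ to each pattern with an even number of heads and $1/16$ to each other pattern. Any two coins are fair and independent. For 0, 1, 2, and 3 heads, $\gamma/\nu$ equals $4/9$, $4/9$, $4$, and $4$. Three pairwise exact reports therefore cost only $\ln 9=2\epsilon$.*

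**Theorem IV.1.** *If $Q$ has type $(\epsilon,p)$, Algorithm 1 is $k$-exact and has loss at most $L(h,k,\epsilon,p)$. If $Q$ is an S2M mechanism with these parameters, then $L_{h,k}(Q)=L(h,k,\epsilon,p)$.*

*Proof.* The algorithm has $W(\boldsymbol y|\boldsymbol x)=\sum_\xi\gamma(\xi)\prod_iQ^{\xi_i}(y_i|x_i)$. Admissibility and the first identity in (5) give $k$-exactness. If $A\nu\le\gamma\le B\nu$, the second identity gives

$$A\prod_iQ_0(y_i)\le W(\boldsymbol y|\boldsymbol x)\le B\prod_iQ_0(y_i).$$

Hence the loss is at most $\ln(B/A)$.

Conversely, let $W$ be any $k$-exact protocol for S2M, with loss $L'$. Draw $\boldsymbol x$ uniformly, run $W$, and set $\xi_i=+1$ exactly when $x_i\in y_i$. The law $\gamma$ of $\xi$ is admissible. For each fixed $\boldsymbol y$, the fraction of inputs that give the pattern $\xi$ is $\nu(\xi)$. With $A=\sum_{\boldsymbol y}\min_{\boldsymbol x}W(\boldsymbol y|\boldsymbol x)$, it follows that $A\nu\le\gamma\le e^{L'}A\nu$. □

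In particular, a node that runs S2M gains nothing from knowing its future inputs.

## V. DETERMINATION OF THE PRIVACY LOSS

### A. Optimal loss for S2M

Let $u(v)=1/(1+\sigma^2\sinh^2v)$ and

$$Y_\pm(v;h,m)=m\,d\,u(v)\pm\sqrt{\big(h^2-m^2u(v)\big)\big(1-d^2u(v)\big)}. \tag{6}$$

Let $h'=\min\{h,m/|d|\}$, with $h'=h$ when $d=0$. Define

$$X_\pm(v)=\pm(h-h')+Y_\pm(v;h',m),\qquad \Psi=\int_0^{\epsilon/2}\big(X_+(0)-X_-(v)\big)\,dv. \tag{7}$$

When $m\le h|d|$, this simplifies to

$$X_\pm(v)=\pm h+m(d\mp|d|)\,u(v). \tag{8}$$

For the error term, put $K=k+h\min\{\epsilon^2,1\}$ and $\ell=\ln(2+K)\le\ln(2+2h)$.

**Theorem V.1.** *There is an absolute constant $C$ such that, for all $1\le k\le h$, $\epsilon>0$, and $0<p<1$,*

$$|L(h,k,\epsilon,p)-\Psi|\le C\epsilon\sqrt{h\ell},\qquad \left|\frac{L(h,k,\epsilon,p)}{\Psi}-1\right|\le\frac{C}{p(1-p)}\sqrt{\frac{\ell}{K}}. \tag{9}$$

Appendices A–C contain the proof. Substituting into (7) and (8) gives the following cases.

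**Corollary V.2.** *For the fair coin $p=1/2$,*

$$\Psi=\frac\epsilon2\sqrt{k(2h-k)}+\int_0^{\epsilon/2}\sqrt{h^2-(h-k)^2\operatorname{sech}^2v}\;dv. \tag{10}$$

*For $k\ge2h\min\{p,1-p\}$,*

$$\Psi=h\epsilon-(h-k)\times\begin{cases}(1-2p)\,\epsilon&(p\le1/2),\\[4pt] \ln\dfrac{pe^\epsilon+1-p}{(1-p)e^\epsilon+p}&(p\ge1/2).\end{cases} \tag{11}$$

*In particular, binary randomized response has $\Psi=h\epsilon-(h-k)\ln\cosh\epsilon$ for $k\ge2h/(1+e^\epsilon)$.*

### B. Optimal loss over all mechanisms

**Theorem V.3.** *Fix $h$, $k$, and $\epsilon$. The supremum of $L_{h,k}(Q)$ over all $\epsilon$-locally private $Q$ with countable outputs equals its supremum over S2M mechanisms of level $\epsilon$. It is at most*

$$\frac{h\epsilon^2}{8}+\epsilon\sqrt{k(2h-k)}+C\epsilon\sqrt{h\ell}. \tag{12}$$

*In a bound of this form valid for all $h,k,\epsilon$, neither of the first two coefficients can be reduced. If the rounds use different $\epsilon$-locally private mechanisms, (12) holds with $2\epsilon$ in place of $\epsilon$.*

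*Proof.* Let $M=\sum_y\inf_xQ(y|x)$ and $Q_0(y)=\inf_xQ(y|x)/M$. Then $MQ_0\le Q(\cdot|x)\le e^\epsilon MQ_0$. If $M\in\{e^{-\epsilon},1\}$, then $Q$ ignores its input and the loss is zero. Otherwise, (1) and (3) hold with

$$\alpha=\frac{1/M-1}{e^\epsilon-1},\qquad p=e^\epsilon M\alpha .$$

Thus $L_{h,k}(Q)\le L(h,k,\epsilon,p)$.

Every rational $\alpha$ belongs to an S2M mechanism. Moreover, (2) is lower semicontinuous in $p$, because a limit of optimal laws is admissible for the limiting $p$. Theorem IV.1 now gives the equality of the suprema. Lemma A.1 gives $X_+(0)-X_-(v)\le2R+hv$, so $\Psi\le\epsilon R+h\epsilon^2/8$, and (12) follows from Theorem V.1.

For sharpness, take $p=1/2$ with $e^\epsilon$ rational, put $k=\lfloor\kappa h\rfloor$, and let $h\to\infty$. By (9) and (10), the limit of $L/h$ is at least

$$\max\left\{\epsilon\sqrt{\kappa(2-\kappa)},\ \ln\cosh(\epsilon/2)\right\}.$$

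Letting $\epsilon\to0$ shows that the coefficient 1 is needed. Letting $\kappa\to0$ and then $\epsilon\to0$ shows that $1/8$ is needed.

Finally, taking $Q_0=Q(\cdot|x_0)$ for any input $x_0$ shows that every $\epsilon$-locally private mechanism has type $(2\epsilon,e^\epsilon/(1+e^\epsilon))$. The first part of the proof of Theorem IV.1 applies to different mechanisms of a common type. □

## VI. EVALUATION

Table II evaluates (10) at $\epsilon=0.5$, the level used in the radiation example of [1]. The entries are limits as $h\to\infty$, not simulation results.

**TABLE II. OPTIMAL LOSS AS A FRACTION OF $h\epsilon$ ($p=1/2$)**

| $k/h$ | $\to0$ | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|---|
| $\Psi/(h\epsilon)$ | 0.062 | 0.168 | 0.445 | 0.867 | 1 |

For fixed $\epsilon$ and $p=1/2$, every order $k=o(h)$ has the same leading cost, $h\ln\cosh(\epsilon/2)$. Exact tables of any fixed dimension are therefore asymptotically no more expensive than exact single-round histograms. At $\epsilon=0.5$, they cost about one sixteenth as much as independent reports. In the other direction, as $\epsilon\to0$ the curve in Table II approaches the quarter circle $\sqrt{1-(1-k/h)^2}$.

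## VII. DISCUSSION

### A. Protection of a single sensed value

Our loss protects the whole sequence. One sensed value is protected at level $\epsilon$ against an observer of any $k$ fixed reports. Against an observer of all $h$ reports, we guarantee only the level $L$ for that value, whereas independent coins guarantee $\epsilon$. The protocol is intended for participants who need to protect a trajectory, or a secret that influences many rounds.

### B. Scope of the result

The node must know $h$ in advance, and exactness is asserted for inputs that do not depend on its earlier reports. Optimality is relative to the prescribed mechanism, so we make no comparison with designs in which, for example, each participant reports in only one round. When $K$ is bounded, the error in (9) need not be small relative to $\Psi$, and the linear program should be used directly. We have not determined the exact order of this error or the sharp coefficients for different mechanisms.

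## VIII. CONCLUSION

The pure cost $h\epsilon$ of repeated sensing includes the cost of independence among all $h$ reports. We determined, up to the error in (9), how much of it remains when only $k$ reports at a time must be independent. A node attains the optimum for S2M by changing only how it tosses its coins. An optimal protocol for an unknown number of rounds remains open.

## APPENDIX A: A GROWTH INEQUALITY

Throughout the appendices, expectations are under $\mu$ and implied constants are absolute. The degree of a function on $\{-1,1\}^h$ is its degree as a multilinear polynomial.

Write $\gamma=g\mu$ with $g\ge0$. Admissibility means that

$$\mathbb E[gf]=\mathbb E f\quad\text{whenever }\deg f\le k. \tag{13}$$

By (1), $\nu$ is proportional to $e^{-wS}\mu$. The objective in (2) is therefore $\ln(B/A)$, where $A$ and $B$ are the minimum and maximum of $ge^{wS}$.

Define $\Phi(v)=\int_0^vX_+$ for $v\ge0$ and $\Phi(v)=\int_0^vX_-$ for $v\le0$. Since $X_\pm$ are even,

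$$\Psi=wX_+(0)+\Phi(-w). \tag{14}$$

**Lemma A.1.** *On $[0,\infty)$, the functions $X_+$ and $-X_-$ are nondecreasing and $h$-Lipschitz. Also, $2\sigma R\le X_+(0)-X_-(0)\le2R$.*

*Proof.* If $m=0$, then $X_\pm=\pm h$. Otherwise, for $v>0$ define $\omega>0$ and $\phi,\psi\in(0,\pi)$ by

$$\sinh\omega=\sigma\sinh v,\qquad\cos\phi=(m/h')\operatorname{sech}\omega,\qquad\cos\psi=d\operatorname{sech}\omega .$$

Then $u=\operatorname{sech}^2\omega$ and $Y_\pm(v;h',m)=h'\cos(\phi\mp\psi)$. Differentiation gives $\omega'=\sin\psi$, $\ \phi'=\omega'\tanh\omega\cot\phi$, and $\psi'=\omega'\tanh\omega\cot\psi$. Hence

$$\pm X_\pm'=h'\sin^2(\phi\mp\psi)\,\frac{\tanh\omega}{\sin\phi}\in[0,h],$$

because $\sin\phi\ge\tanh\omega$.

Half of $X_+(0)-X_-(0)$ equals $\sigma R$ if $m\ge h|d|$ and $h-m|d|$ otherwise. In the latter case, $(h-m|d|)^2-\sigma^2R^2=(m-h|d|)^2\ge0$ and $h-m|d|\le R^2/h\le R$. □

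Put $a(\zeta)=\cosh\zeta+d\sinh\zeta$ and $b(\zeta)=a(-\zeta)$. Then $ab=1/u=d^2+\sigma^2\cosh^2\zeta$. For $0<m\le h$ and $t\ge0$, define

$$D(t)=\sqrt{R^2+m^2t^2},\qquad \ln E(t)=\int_0^t\frac{R^2\,dy}{hy+D(y)} .$$

**Lemma A.2.** *Let $0<m\le h$ and $|d|<1$. For real $v$, set $t=\sqrt{1-u(v)}$ and*

$$V(v)=m\ln|a|+\frac{h-m}{2}\ln|ab|+\ln|E(t)|. \tag{15}$$

*Then $V(0)=0$, and $V'(v)=Y_\pm(v;h,m)$ for $\pm v>0$.*

*Proof.* With $\sinh\omega=\sigma\sinh|v|$, we have $t=\tanh\omega$ and

$$V=\frac m2\ln\frac ab+h\ln\cosh\omega+\ln E(t).$$

The first term has derivative $m\,d\,u$. Since $D^2-h^2t^2=R^2(1-t^2)$, the other two terms have $\omega$-derivative $ht+(D-ht)=\sqrt{h^2-m^2u}$. Finally, $\omega'=\pm\sqrt{1-d^2u}$. □

**Lemma A.3.** *Let $f$ be real with $\deg f\le k$. Put $G(\zeta)=\mathbb E[fe^{\zeta S}]$ and $\|f\|_*=\max_{\theta\in\mathbb R}|G(i\theta)|$. Then, for all real $v$ and $\theta$,*

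$$|G(v+i\theta)|\le\|f\|_*\,e^{\Phi(v)}.$$

*Proof.* Write $z=e^{2\zeta}$ and $\bar p=1-p$. Each monomial of $f$ omits at least $m$ coins, so

$$e^{h\zeta}G(\zeta)=(\bar p+pz)^mP(z),\qquad\deg P\le k. \tag{16}$$

This polynomial has degree at most $h$, and its modulus is at most $\|f\|_*$ on $|z|=1$.

**Case 1: $m\le h|d|$.** By the symmetry $\xi\mapsto-\xi$, assume $d\ge0$. For $|z|\ge1$, the maximum principle bounds (16) by $\|f\|_*|z|^h$.

For $|z|\le1$, divide (16) by the $m$th power of the Blaschke factor $(\bar p+pz)/(p+\bar pz)$. No division is needed if $m=0$. On each circle $|z|=r\le1$, the modulus of this factor is greatest at $z=r$.

We obtain $|G|\le\|f\|_*e^{hv}$ for $v\ge0$ and $|G|\le\|f\|_*e^{-hv}(a(v)/b(v))^m$ for $v\le0$. Both bounds equal $\|f\|_*e^{\Phi(v)}$, by (8) and $(\ln(a/b))'=2d\,u$.

**Case 2: $m>h|d|$.** Here $h'=h$ and $0<m<h$. Extend $D$ to the plane slit along $[-iR/m,iR/m]$, with $D(t)\sim mt$ at infinity. This branch is odd. Logarithmic differentiation and the value at $t=0+$ show that

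$$E(t)=R^{-k}(ht+D)^h(mt+D)^{-m}.$$

Neither factor vanishes. Indeed, $(D+mt)(D-mt)=R^2$, and $D=-ht$ would force $t=\pm1$, where $D=ht$. On the slit, $D$ is real and $t$ is imaginary, so $|E|$ extends continuously with value $(1-t^2)^{h/2}$. The function $E^2$ is even. It is therefore a zero-free analytic function of $t^2$ off $[-R^2/m^2,0]$, with a pole of order $k$ at infinity.

Substitute

$$t^2=1-u(\zeta)=\frac{p\bar p(z-1)^2}{(\bar p+pz)(p+\bar pz)}$$

and consider

$$U(z)=\frac{P(z)^2}{[(\bar p+pz)(p+\bar pz)]^k\,E(t)^2}.$$

Its singularities at $-\bar p/p$, $-p/\bar p$, and $\infty$ are removable. Thus $U$ is holomorphic on the Riemann sphere outside the set where $t^2\in[-R^2/m^2,0]$.

On that set, $ab\in[m^2/h^2,1]\subset[d^2,1]$. Hence $\cosh^2\zeta\in[0,1]$, and $\zeta$ is imaginary. It follows that $|a|=|b|$, $\ |E|=|a|^{-h}$, and $|U|=|G|^2\le\|f\|_*^2$. The maximum principle gives $|U|\le\|f\|_*^2$ everywhere. Equivalently, $|G(\zeta)|\le\|f\|_*e^{V(\zeta)}$, where $V$ is extended by (15). By Lemma A.2, $V=\Phi$ on the real axis.

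Since $|G(v+i\theta)|$ is continuous, even in $\theta$, and $\pi$-periodic in $\theta$, it remains to show that $V(v+i\theta)$ decreases in $\theta\in(0,\pi/2)$ for $v\ne0$.

On each half-strip $\{\pm v>0,\ |\theta|<\pi/2\}$, the function $V$ is harmonic and even in $\theta$. Hence $H=V_v-iV_\theta$ is analytic there and equals $Y_\pm$ on the real axis. By (6) and analytic continuation,

$$u\,(m^2+h^2d^2-2mdH)=h^2-H^2. \tag{17}$$

For $v\ne0$ and $0<\theta<\pi/2$, the number $u$ is not real. If $H$ were real at such a point, (17) would force $H=\pm h$ and $(m\mp hd)^2=0$, contrary to $m>h|d|$. Thus $\operatorname{Im}H$ has constant sign on the upper half of each half-strip.

On each real half-line, $H$ is nondecreasing by Lemma A.1. It is not constant, again by (17), so $H'>0$ somewhere. The sign of $\operatorname{Im}H$ is therefore positive, which means that $V_\theta<0$. □

## APPENDIX B: PROOF OF THE UPPER BOUND IN THEOREM V.1

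We clip the likelihood ratio and then restore the $k$-fold marginals. Put

$$\tau=\sqrt{\frac{\ell}{2h}}\le1,\qquad\beta=\frac{2\min\{w,1\}}{\tau},\qquad\lambda=\ln(1+8\beta),\qquad\eta=\beta e^{-\lambda}.$$

Then $\lambda=O(\ell)$ and $\eta\le\min\{1/8,2w/\tau\}$. Define

$$T=\frac{\Phi(\tau)+\lambda}{\tau},\qquad T'=-\frac{\Phi(-w-\tau)+\lambda}{w+\tau}.$$

Lemma A.1 gives $T'\le X_-(0)\le X_+(0)\le T$. It also gives

$$\frac{\Phi(\tau)}\tau\le X_+(0)+\frac{h\tau}2,\qquad\frac{\Phi(-w-\tau)}{w+\tau}\le\frac{\Phi(-w)}w+\frac{h\tau}2 .$$

By (14),

$$w(T-T')\le\Psi+wh\tau+2w\lambda/\tau=\Psi+O(\epsilon\sqrt{h\ell}). \tag{18}$$

**Step 1: Clipping.** Let

$$c=\min\{1,e^{-w(S-T)}\},\qquad r=(e^{w(T'-S)}-1)_+,\qquad g_0=c+r.$$

Then $e^{wT'}\le g_0e^{wS}\le e^{wT}$. We claim that, for real $f$ with $\deg f\le k$ and all real $\theta$,

$$\big|\mathbb E[fe^{i\theta S}(1-c)]\big|\le\eta\|f\|_*,\qquad\big|\mathbb E[fr]\big|\le\eta\|f\|_*. \tag{19}$$

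Suppose first that $w\le1$. Laplace inversion gives

$$(1-e^{-wy})_+=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\tau}e^{\zeta y}\frac{w\,d\zeta}{\zeta(\zeta+w)}.$$

The kernel has total mass at most $w/(2\tau)\le\beta$. Apply this identity with $y=S-T$. Apply it also, after multiplying by $e^{wy}$, with $y=T'-S$. Lemma A.3 bounds the two expectations in (19) by

$$\beta e^{\Phi(\tau)-\tau T}\|f\|_*\quad\text{and}\quad\beta e^{\Phi(-w-\tau)+(w+\tau)T'}\|f\|_* ,$$

and both equal $\eta\|f\|_*$.

Now suppose that $w>1$. Fourier inversion and Lemma A.3 give $|\mathbb E[f1_{S=x}]|\le\|f\|_*e^{\Phi(v)-vx}$ for every real $v$. Sum this over $x>T$ with $v=\tau$. Sum it also over $x<T'$ with $v=-w-\tau$ and weight $e^{w(T'-x)}$. Each geometric series contributes a factor at most $1/(1-e^{-2\tau})\le2/\tau=\beta$, so the same two bounds hold. This proves (19).

**Step 2: Exact correction.** The first inequality in (19) implies $\|f\|_*\le\mathbb E[|f|c]+\eta\|f\|_*$. Therefore, whenever $\deg f\le k$,

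$$|\mathbb E[f(g_0-1)]|\le2\eta\|f\|_*\le\eta'\,\mathbb E[|f|c],\qquad\eta'=\frac{2\eta}{1-\eta}\le\frac27 .$$

By the Hahn–Banach theorem in $L^1(c\mu)$, there is a function $\Delta$ with $|\Delta|\le\eta'$ such that $\mathbb E[f(g_0-1)]=\mathbb E[fc\Delta]$ for all these $f$.

Set $g=g_0-c\Delta$. Then $g$ satisfies (13). Since $0<c\le g_0$, we have $1-\eta'\le g/g_0\le1+\eta'$. Thus $g\mu$ is an admissible probability law, and

$$L(h,k,\epsilon,p)\le w(T-T')+\ln\frac{1+\eta'}{1-\eta'}.$$

The last term is $O(w/\tau)=O(\epsilon\sqrt h)$. Together with (18), this gives $L\le\Psi+O(\epsilon\sqrt{h\ell})$. □

## APPENDIX C: PROOF OF THE LOWER BOUND AND THE RELATIVE ERROR IN THEOREM V.1

Let $g$ satisfy (13), with $0<A\le ge^{wS}\le B$.

**Step 1: Test functions.** Let $f\ge0$ have $\deg f\le k-1$ and $\mathbb Ef=1$. Put $\bar S=\mathbb E[Sf]$. By (13),

$$1=\mathbb E\big[gf\,(1+w(S-\bar S))\big]\le\mathbb E\big[gfe^{w(S-\bar S)}\big]\le Be^{-w\bar S}.$$

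Also, $1=\mathbb E[gf]\ge A\,\mathbb E[fe^{-wS}]$. With Jensen's inequality, these give

$$\ln B\ge w\,\mathbb E[Sf],\qquad-\ln A\ge\ln\mathbb E[fe^{-wS}]\ge-w\,\mathbb E[Sf]. \tag{20}$$

Put $m_1=m+1$. Since $m\le h'\le h$, we can choose an integer $n\ge0$ such that $h_1=m_1+2n\le h$ and $|h_1-h'|\le2$. The inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ shows that, uniformly in $v$,

$$X_\pm(v)=\pm(h-h_1)+Y_\pm(v;h_1,m_1)+O(\sqrt h). \tag{21}$$

We use test functions of the form

$$f_\pm=q^2\prod_{i>h_1}\frac{1\pm\xi_i}{1\pm d}, \tag{22}$$

where $q$ depends on the first $h_1$ coins, $\deg q\le n$, and $\mathbb Eq^2=1$. Their degree is at most $2n+h-h_1=k-1$. The product fixes the last $h-h_1$ coins at $\pm1$.

Let $S_1$ be the sum of the first $h_1$ coins, and let $\chi_i=(\xi_i-d)/\sigma$. The functions

$$e_j=\binom{h_1}{j}^{-1/2}\sum_{I\subset\{1,\dots,h_1\},\,|I|=j}\ \prod_{i\in I}\chi_i$$

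are orthonormal. Write $R_1^2=h_1^2-m_1^2=4n(h_1-n)$.

**Step 2: Extreme means.** From $\xi_i=d+\sigma\chi_i$ and $\xi_i\chi_i=\sigma-d\chi_i$, multiplication by $S_1$ is tridiagonal in the $e_j$, with

$$\mathbb E[S_1e_j^2]=d(h_1-2j),\qquad\mathbb E[S_1e_je_{j+1}]=\sigma\sqrt{(j+1)(h_1-j)} .$$

Let $n_0=\lfloor\sqrt n\rfloor$ and $q=(n_0+1)^{-1/2}\sum_{j=n-n_0}^n(\pm1)^je_j$.

For $n\ge1$, we have $\sqrt{2nh_1}\le R_1\le2\sqrt{nh_1}$. For $n-n_0\le j<n$, we have $|4(j+1)(h_1-j)-R_1^2|\le8n_0h_1$. Hence

$$2\sqrt{(j+1)(h_1-j)}=R_1+O(\sqrt h),\qquad \frac{R_1}{n_0+1}=O(\sqrt h).$$

It follows that

$$\mathbb E[S_1q^2]=dm_1\pm\sigma R_1+O(\sqrt h)=Y_\pm(0;h_1,m_1)+O(\sqrt h).$$

This also holds for $n=0$, where $q=1$. By (21), $\mathbb E[Sf_\pm]=X_\pm(0)+O(\sqrt h)$. Now (20) and Lemma A.1 give

$$\ln B\ge wX_+(0)-O(w\sqrt h),\qquad-\ln A\ge\Phi(-w)-\frac{hw^2}{2}-O(w\sqrt h). \tag{23}$$

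**Step 3: An exponential moment.** Take $q=e_n$ and the minus sign in (22). For one coin,

$$\mathbb Ee^{-w\xi_i}=a(-w),\qquad\mathbb E[\chi_i^2e^{-w\xi_i}]=a(w),\qquad\mathbb E[\chi_ie^{-w\xi_i}]=-\sigma\sinh w .$$

Expand $e_n^2$ and group the pairs $(I,J)$ by $j=|I\setminus J|$. With $t=\sqrt{1-u(w)}$, this gives

$$\mathbb E[e_n^2e^{-wS_1}]=a(-w)^{h_1-n}a(w)^n\,\Sigma,\qquad\Sigma=\sum_j\binom nj\binom{h_1-n}{j}t^{2j}. \tag{24}$$

Let $D_1$ and $E_1$ denote $D$ and $E$ for the parameters $(h_1,m_1)$. We claim that

$$\Sigma\ge\frac{E_1(t)}{4n+2}. \tag{25}$$

This is clear for $n=0$. For $n\ge1$, $\Sigma$ is the constant term of

$$N(y)=(1+ty)^n(1+t/y)^{h_1-n}.$$

The minimum of $N$ over $y>0$ is attained at $y_*=(m_1t+D_1(t))/(2n)$. Since $N'(y_*)=0$,

$$\frac{d}{dt}\ln N(y_*)=\frac{2(h_1-n)}{y_*+t}=\frac{R_1^2}{h_1t+D_1(t)} .$$

Both $N(y_*)$ and $E_1(t)$ equal 1 at $t=0$, so $N(y_*)=E_1(t)$.

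Let $Z_1\sim\mathrm{Bin}(n,ty_*/(1+ty_*))$ and $Z_2\sim\mathrm{Bin}(h_1-n,t/(y_*+t))$ be independent. Their means are equal because $N'(y_*)=0$, and $\Sigma/N(y_*)=\Pr(Z_1=Z_2)$. Thus $Z=n-Z_1+Z_2$ is a sum of independent Bernoulli variables with mean $n$.

Darroch's theorem [18] states that if such a sum has an integer mean, that mean is a mode. Markov's inequality gives $\Pr(Z\le2n)\ge1/2$. Therefore $\Pr(Z=n)\ge1/(4n+2)$, which proves (25).

By (24), (25), and Lemma A.2 for $(h_1,m_1)$,

$$\ln\mathbb E[f_-e^{-wS}]\ge w(h-h_1)-\int_0^wY_-(v;h_1,m_1)\,dv-\ln(4n+2).$$

Since $4n+2\le2k$, (20) and (21) yield

$$-\ln A\ge\Phi(-w)-\ln(2k)-O(w\sqrt h). \tag{26}$$

**Step 4: Conclusion.** Use the better of the two bounds on $-\ln A$ in (23) and (26). Since

$$\min\{hw^2,\ln(2k)\}\le w\sqrt{h\ln(2k)}=O(w\sqrt{h\ell}),$$

(14) gives $\ln(B/A)\ge\Psi-O(\epsilon\sqrt{h\ell})$. With Appendix B, this proves the first inequality in (9).

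For the second inequality, Lemma A.1 gives $\Psi\ge\sigma\epsilon R\ge\sigma\epsilon\sqrt{kh}$. Lemma A.3 with $f=1$ gives $\Phi\ge h\ln a$, and hence $X_+(0)\ge hd$. Since $(\ln a)''=\sigma^2/a^2\ge\sigma^2e^{-2|v|}$,

$$\Psi\ge h\big(wd+\ln a(-w)\big)\ge\frac{\sigma^2h}{4}\,(\epsilon-1+e^{-\epsilon}).$$

These two bounds imply $\Psi\ge c_0\,\sigma^2\epsilon\sqrt{hK}$ for an absolute constant $c_0>0$. Dividing the first inequality in (9) by $\Psi$ and using $\sigma^2=4p(1-p)$ proves the second. □
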